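# A bi-object method for B-stationary points of nonlinear programs with hidden product constraints

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The constraints are accessed only through values and gradients.
- Their local factors and the parities of the multiplicities are recovered by sampling.
- Under a product structure and linear regularity, limit points are B-stationary even when no multiplier exists.
- With a known uniform bound and a nearly feasible start, the number of evaluations is polynomial.

**MSC:** 65K05, 90C30, 90C33, 90C60

**Keywords:** Nonlinear constrained optimization; Degenerate constraints; Bi-object strategy; B-stationarity; Global convergence

**Abstract.** Convergence theorems for general-purpose methods say little about optimality where constraint qualifications fail. We present a randomized method that uses only function values and gradients and needs no multipliers. It is analyzed at feasible points satisfying two conditions: each constraint is locally a product of powers of unknown regular, pairwise transversal functions, and the sets defined by the single constraints are linearly regular. This covers the Mangasarian–Fromovitz case and, under independence of the factors, complementarity, vanishing and switching constraints with arbitrary multiplicities. If the iterates are bounded, then almost surely either the method stalls at infeasible stationary points, or every limit point of its major iterates is feasible and is B-stationary whenever the two conditions hold there. Given a known uniform bound on the constants and a nearly feasible start, an $\epsilon$-approximate B-stationary point is found with high probability in $\epsilon^{-2}$ evaluations, up to logarithms and a polynomial in the dimensions and that bound. The arithmetic is polynomial too if the factors have independent gradients. Without independence the task is NP-hard. On a two-variable problem of this class, line search SQP fails for all step lengths from an open set of starting points, and the usual penalty functions have local minimizers converging to a nonstationary point.

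## 1. Introduction

We study the nonlinear programming problem

$$\min\ f(x)\quad \text{s.t.}\quad c_i(x)\ge 0,\ \ i\in\mathcal I=\{1,\dots,m\}, \tag{1.1}$$

where $f,c_i:\mathbb R^n\to\mathbb R$ are continuously differentiable. An equality is written as two inequalities. Let $X_i=\{x: c_i(x)\ge0\}$ and $X=\bigcap_i X_i$. A feasible point is B-stationary if $f$ has no descent direction in the tangent cone of $X$. Every local minimizer has this property, whether or not it has Lagrange multipliers.

Chen and Dai [10] combined the steered search direction of Byrd et al. [8] with a bi-object acceptance test, aiming at degenerate problems. Their theorem has three outcomes: a KKT point, an infeasible stationary point, or a feasible point where the Mangasarian–Fromovitz constraint qualification (MFCQ) fails. For complementarity constraints the last outcome includes every feasible point. Yet on complementarity and switch-off test problems their method found solutions that the method of [8] sometimes missed. This raises the question of whether a method that sees only the functions $c_i$ can be guaranteed to solve such problems efficiently.

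Earlier answers are of two kinds. The first works through multipliers. Approximate KKT sequences have KKT limits under the cone-continuity property [1], which implies Abadie's condition. For complementarity constraints with the tailored linear independence condition (MPCC-LICQ), augmented Lagrangian methods reach C-stationary points [13], or M-stationary points if second derivatives are used [2]. Both may admit descent directions. Elastic-mode methods reach strongly stationary points under additional conditions [3].

The second kind reaches B-stationary points, but must be told the structure. The methods of Leyffer and Munson [17] and Nurkanović and Leyffer [19] linearize the two members of each complementarity pair separately; see also Birgin and Martínez [6]. Projected gradient descent needs the exact projection onto $X$ [20].

We obtain a guarantee of the second kind from the information used by the first. The constraints are assumed to have the local form

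$$c_i=u_i\prod_{k\in Q_i}F_k^{a_{ik}},\qquad u_i\neq0, \tag{1.2}$$

with regular, pairwise transversal factors, and the sets $X_i$ are assumed to be linearly regular. The algorithm is given neither the factors nor the exponents. Such problems may have no KKT point at all.

Theorem 4.2 gives global convergence to B-stationary points of this type, for bounded iterates and with no knowledge of constants. A limit statement alone could also be obtained by exhaustive search, so the main result is Theorem 4.3. From a nearly feasible start and with a known bound on the constants, it gives an evaluation count that is polynomial in the dimensions, the degrees and $1/\epsilon$. The order in $\epsilon$ is $\epsilon^{-2}$ up to logarithms, whatever the degrees. If the factors have independent gradients, the whole computation is polynomial. We know of no earlier result of this type for constraints of arbitrary degree that are given only by values and gradients.

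Several ingredients come from other work. Black-box factorization of polynomials goes back to Kaltofen and Trager [14]. Normals of hyperplanes are read from the gradient of a product in [22], and hidden hyperplanes are located by searches along random lines in [9]. Sampling gradients near the iterate is the idea of [7], and polling along generators of a cone is the idea of [16]. Our subproblem resembles those of [17,19], and our feasibility steps resemble inexact restoration [18]. The danger that small stationarity measures converge to a nonstationary point is described in [15].

Section 2 describes the algorithm, and Section 3 shows that its models and steps are well defined. Section 4 proves global convergence and the complexity bound. Section 5 treats classes of degenerate problems and two obstacles.

## 2. Description of algorithm

The algorithm has two parts. One builds a piecewise linear model of $X$, and the other decides whether a step is accepted. Norms are Euclidean unless indicated, $B(x,t)$ is a closed ball, and $v(x)=\sum_i[c_i(x)]^-$ with $[a]^-=\max\{0,-a\}$.

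If (1.2) holds and $c_i\ne0$, then

$$\frac{\nabla c_i}{c_i}=\sum_{k\in Q_i}a_{ik}\frac{\nabla F_k}{F_k}+\frac{\nabla u_i}{u_i}. \tag{2.1}$$

So where one factor is much smaller than the others, $\nabla c_i$ is nearly parallel to the gradient of that factor. We look for such points by bisection.

A model depends on a center $x$, a parameter $\Lambda\ge2$, a radius $h\le\Lambda^{-9}$ and a failure probability $\omega'\in(0,1)$. Put

$$t=\Lambda^3h,\quad \tau=\Lambda^2t^2,\quad \lambda=\frac t\Lambda,\quad N=\Big\lceil\Lambda^3\ln\frac2{\omega'}\Big\rceil,\quad J=\Big\lceil\log_2\frac{N}{t\omega'}\Big\rceil,\quad \zeta=2^{-J}.$$

For each $i\in\mathcal I$, do the following.

**M1.** Draw $N$ independent uniform points $y$ from $B(x,t)$. For each $y$ and each coordinate vector $e$, bisect $[-\lambda,\lambda]$ exactly $6J$ times. At a midpoint $s$, keep the left half if $c_i(y+se)\,\nabla c_i(y+se)^Te>0$, and the right half otherwise. Let $p=y+se$, where $s$ is the midpoint of the last interval.

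**M2.** For each such $p$ with $0<|c_i(p)|\le\zeta^6t\,\|\nabla c_i(p)\|$, let $\nu=\nabla c_i(p)/\|\nabla c_i(p)\|$. Record $\ell(z)=\nu^T(z-p)$, unless $\nu$ or $-\nu$ is within $1/\Lambda$ of a normal already recorded for $c_i$. Give $\ell$ the exponent $1$ if $c_i(p+\zeta^5t\nu)\,c_i(p-\zeta^5t\nu)<0$, and the exponent $2$ otherwise.

**M3.** Denote the recorded functions and exponents by $\ell_{ik}$ and $\beta_{ik}$. Draw $N$ independent uniform points from $B(x,h)$, and let $z_0$ be the first with $\min_k|\ell_{ik}(z_0)|>\tau$. Define $\pi_i=\pm\prod_k\ell_{ik}^{\beta_{ik}}$, with the sign chosen so that $\pi_i(z_0)c_i(z_0)>0$.

An empty product is $1$ and an empty minimum is $+\infty$. The model of $X$ is

$$M=\Big\{z\in D:\ \pi_i(z)\ge0\ \text{ or }\ \min_k|\ell_{ik}(z)|\le\tau\ \text{ for each } i\Big\},\qquad D=\{z:\|z-x\|_\infty\le\Lambda h\}.$$

It is a finite union of polytopes. Given a vector $g$, a *step point* $y\in M$ is chosen by one of two rules.

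The **exact rule** minimizes $g^Ty$ over $M$. This is a linear program if at most one function is recorded per constraint.

The **edge rule** uses only linear algebra. Pool all the $\ell_{ik}$, removing duplicates by the test in M2. Write the remaining functions as a vector $\ell(z)=b+W(z-x)$, and let $W^+$ be the pseudoinverse. Put

$$y(w)=x+W^+(w-b),\qquad g_T=(I-W^+W)g,\qquad Z=\{k:|b_k|\le h\}.$$

Let $b^\circ$ be $b$ with its entries in $Z$ replaced by zero. The candidates are

$$x,\qquad x-h\,g_T/\|g_T\|\ \ (\text{if } g_T\ne0),\qquad y\big(b\pm\min\{h,|b_k|\}e_k\big)\ \ (\text{all } k), \tag{2.2}$$

$$y(b^\circ),\qquad y(b^\circ\pm he_k)\ \ (k\in Z). \tag{2.3}$$

The rule minimizes $g^Ty$ over those candidates that lie in $M$.

The two goals, feasibility and decrease of $f$, are served by two procedures.

**Restore$(y,r,\eta)$.** While $r>\eta$, build a model with center $y$ and radius $2r$, replace $y$ by its step point for $g=0$, and halve $r$. Return $y$.

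**Trial$(x,h,\eta)$.** Build a model with center $x$ and radius $h$, and let $y$ be its step point for $g=\nabla f(x)$. If

$$g^T(y-x)\le-2\Lambda^{11}h^2, \tag{2.4}$$

return Restore$(y,\Lambda^9h^2,\eta)$. Otherwise return nothing.

A procedure also returns nothing if one of its instructions cannot be carried out. Throughout a run, the $l$-th model uses $\omega'=\omega/(2l^2)$ for a fixed $\omega\in(0,1)$. The complete algorithm follows.

**Factored Linearization method with Bi-Object strategy (FLBO)**

**Step 0.** Choose $x\in\mathbb R^n$ and one of the two rules. Set $j:=1$.

**Step 1.** While $v(x)>2^{-j}$, take a steepest descent step with Armijo backtracking on $\varphi=\frac12\sum_i([c_i]^-)^2$. Stop if $v(x)>2^{-j}$ and $\nabla\varphi(x)=0$.

**Step 2.** Run through the pairs $\Lambda\in\{2,\dots,j\}$, $h\in\{2^{-1},\dots,2^{-j}\}$ with $h\le\Lambda^{-10}$. If Trial$(x,h,4^{-j})$ returns a point $x^+$ with

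$$v(x^+)\le2^{-j}\quad\text{and}\quad f(x^+)\le f(x)-h^2, \tag{2.5}$$

set $x:=x^+$ and begin Step 2 again.

**Step 3.** If no pair succeeds, record the major iterate $x^j:=x$. Set $j:=j+1$ and go to Step 1.

**Remark.** As in [10], acceptance in (2.5) involves no penalty parameter. The radius is restarted at every iterate, much as the penalty parameter may be in [10]. The large radii matter, since they let the method change branch near a corner of $X$ that it has not reached exactly.

## 3. Well definedness

Let $\bar x\in X$ and $K\ge1$. The following assumptions concern the ball $B(\bar x,1/K)$.

**Assumption A.**

**A1** On the ball, $\|\nabla f\|\le K$ and $\nabla f$ is $K$-Lipschitz.

**A2** On the ball, each $c_i$ has the form (1.2), with positive integers $a_{ik}$ and $\sum_ka_{ik}\le K$. The function $u_i$ is $C^1$, has no zero, and satisfies $\|\nabla u_i\|\le K|u_i|$. Each $\nabla F_k$ is $K$-Lipschitz, with $1/K\le\|\nabla F_k\|\le K$. For distinct $k,l\in Q_i$ and all $\xi\in\mathbb R^2$,
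$$\|\xi_1\nabla F_k+\xi_2\nabla F_l\|\ge\|\xi\|/K.$$

**A3** On the ball, $\operatorname{dist}(z,X)\le K\max_i\operatorname{dist}(z,X_i)$.

Condition A3 is local linear regularity; see [4] for the convex case. It depends only on the sets $X_i$. For the edge rule we need more.

**Assumption B.** The factors $F_1,\dots,F_q$ that occur in A2 satisfy $\|\sum_k\xi_k\nabla F_k\|\ge\|\xi\|/K$ on the ball, for all $\xi\in\mathbb R^q$. Different constraints may share factors.

From now on, $O(\cdot)$ hides a factor bounded by a universal polynomial in $n$, $m$ and $K$. This factor never depends on $\Lambda$, $h$ or the tolerances. We let $\bar\Lambda=\bar\Lambda(n,m,K)$ be a polynomial large enough to dominate the finitely many such factors below.

A model is called *admissible* if

$$\Lambda\ge\bar\Lambda,\qquad \|x-\bar x\|\le1/(2K),\qquad \operatorname{dist}(x,X)\le h\le\Lambda^{-9}.$$

In that case $\zeta\le t\le\Lambda^{-6}$, and all points used below lie in $B(\bar x,1/K)$.

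**Lemma 3.1.** *Under Assumption A, an admissible model has the following properties with probability at least $1-\omega'$. For each $i$, the recorded functions can be indexed by a set $S_i\subseteq Q_i$ such that:*

*(a) $S_i$ contains every $k\in Q_i$ with $|F_k(x)|\le t/\Lambda$;*

*(b) for $k\in S_i$ and a suitable sign in $\hat F_{ik}=\pm F_k/\|\nabla F_k(x)\|$,*
$$\|\nabla\ell_{ik}-\nabla\hat F_{ik}(x)\|=O(t),\qquad |\ell_{ik}-\hat F_{ik}|=O(t^2)\ \text{ on } B(x,t);$$

*(c) $c_i(z)\pi_i(z)>0$ for every $z\in D$ with $\min_k|\ell_{ik}(z)|>\tau$.*

**Proof.** We begin with an estimate for two distinct factors $k,l\in Q_i$. If $y$ is uniform on $B(x,t)$, $w$ is fixed with $\|w\|\le t$, and $\alpha>0$, then

$$\Pr\big(|F_k(y+w)|\le\alpha,\ |F_l(y+w)|\le\alpha\big)=O(\alpha^2/t^2). \tag{3.1}$$

Indeed, let $\Pi$ be the plane spanned by $\nabla F_k(x)$ and $\nabla F_l(x)$. For $z,z'\in B(x,2t)$ with $z-z'\in\Pi$, A2 gives

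$$\|(F_k,F_l)(z)-(F_k,F_l)(z')\|\ge(1/K-O(t))\|z-z'\|.$$

Hence every translate of $\Pi$ meets the event in a set of area $O(\alpha^2)$. The volumes of the unit balls in $\mathbb R^{n-2}$ and $\mathbb R^n$ have ratio $n/(2\pi)$, so Fubini's theorem gives (3.1).

*(I) Every recorded function is accurate.* Each point $p$ has the form $y+w$, with $w$ in a fixed set of $n\zeta^{-6}$ vectors. Apply (3.1) with $\alpha=\zeta^4t$. Except with probability $O(N\zeta^2)\le\omega'/4$, no point $p$ has two factors of its constraint with modulus at most $\zeta^4t$. Assume that this holds.

If $p$ passes the test in M2, then (2.1) shows that $|F_k(p)|\le2K^2\zeta^6t$ for some $k\in Q_i$. All other factors exceed $\zeta^4t$ in modulus. The remaining terms of (2.1) are therefore $O(\zeta^2)$ times the $k$-th term in norm, and

$$\nu=\pm\nabla F_k(p)/\|\nabla F_k(p)\|+O(\zeta^2).$$

Since $\|p-x\|\le2t$ and $F_k(p)=O(t^2)$, Taylor's formula gives (b).

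Normals belonging to the same factor agree up to sign within $O(t)<1/\Lambda$. Normals belonging to different factors differ, for either sign, by at least $K^{-2}-O(t)>1/\Lambda$. So M2 keeps exactly one function for each factor that it detects.

Moreover,
$$\hat F_{ik}(p\pm\zeta^5t\nu)=\pm\zeta^5t(1+O(t))+O(\zeta^6t),$$
while the other factors change by at most $K\zeta^5t<\zeta^4t$. Only $F_k$ changes sign between these two points. Thus $\beta_{ik}\equiv a_{ik}\pmod2$.

*(II) Every nearby factor is detected.* Let $k\in Q_i$ and $|F_k(x)|\le t/\Lambda$. Put $\kappa=1/(2K\sqrt n)$ and $C=K+4K^3/\kappa$. Some coordinate vector $e$ satisfies $|\nabla F_k^Te|\ge\kappa$ on $B(x,2t)$. Call a sample $y$ good if

$$|F_k(y)|\le\kappa\lambda/2\quad\text{and}\quad|F_l(y)|\ge C\lambda\ \text{ for all } l\in Q_i\setminus\{k\}.$$

The first inequality holds on the slab $|F_k(x)+\nabla F_k(x)^T(y-x)|\le\kappa\lambda/4$, because $Kt^2/2\le\kappa\lambda/4$. This slab has width at least $\kappa\lambda/(2K)$, and lies within $O(t/\Lambda)$ of $x$ in its normal direction.

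The normal component $s$ of $y-x$ has density proportional to $(1-s^2/t^2)^{(n-1)/2}$. This density is at least $1/(2t)$ at zero, and hence at least $1/(4t)$ on the slab. Together with (3.1), this shows that $y$ is good with probability at least

$$\frac{\kappa}{8K\Lambda}-O(\Lambda^{-2})\ge\Lambda^{-2}.$$

For a good $y$, the function $s\mapsto F_k(y+se)$ is monotone on $[-\lambda,\lambda]$ and has a zero $s^*$ there. Consider the $e$-component of (2.1) at $s\ne s^*$. Its $k$-th term has the sign of $s-s^*$ and modulus at least $\kappa/(2K\lambda)$. The other terms have total modulus at most

$$\frac{K^2}{(C-K)\lambda}+K<\frac\kappa{2K\lambda}.$$

Therefore the bisection retains $s^*$, and $|F_k(p)|\le K\lambda\zeta^6$. Almost surely $c_i(p)\ne0$, because the zero sets of the factors have measure zero. By (2.1),

$$\frac{\|\nabla c_i(p)\|}{|c_i(p)|}\ge\frac{\Lambda}{K^2\zeta^6t}-O(\Lambda/t)\ge\frac1{\zeta^6t}.$$

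So $F_k$ is detected. The probability that some required factor has no good sample is at most $mK(1-\Lambda^{-2})^N\le\omega'/4$. This proves (a).

*(III) The sign is right.* By (a),

$$|F_k|\ge t/(2\Lambda)\ \text{ on } D\quad\text{for } k\in Q_i\setminus S_i. \tag{3.2}$$

Where $|\ell_{ik}|>\tau$, the functions $\ell_{ik}$ and $\hat F_{ik}$ have the same sign, by (b). Since the parities agree, $c_i/\pi_i$ has one sign on the whole set described in (c).

A draw in M3 misses this set with probability $O(\tau/h)=O(1/\Lambda)\le1/2$. Hence M3 fails for some $i$ with probability at most $m2^{-N}\le\omega'/4$. This proves (c). □

We call a model *correct* if it has the properties in Lemma 3.1.

**Lemma 3.2.** *Under Assumption A, a correct admissible model satisfies:*

*(a) if $z\in D$ and $\operatorname{dist}(z,X)\le\Lambda t^2$, then $z\in M$;*

*(b) if $z\in M$, then $\operatorname{dist}(z,X)=O(\tau)$.*

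**Proof.** (a) Let $z'$ be a feasible point nearest to $z$, and suppose that $\min_k|\ell_{ik}(z)|>\tau$. By Lemma 3.1(b) and (3.2), every factor of $c_i$ has modulus greater than $K\Lambda t^2$ at $z$. Thus $c_i$ has no zero on the segment from $z$ to $z'$. So $c_i(z)>0$, and $\pi_i(z)>0$ by Lemma 3.1(c).

(b) Fix $i$. If $|\ell_{ik}(z)|\le\tau$ for some $k$, then $F_k(z)=O(\tau)$. Moving along $\pm\nabla F_k(z)$, we meet a zero of $F_k$, and hence of $c_i$, within distance $O(\tau)$. Otherwise $\pi_i(z)>0$, and so $c_i(z)>0$. In both cases $\operatorname{dist}(z,X_i)=O(\tau)$. Now apply A3. □

In the rest of the paper, Assumption B is required in addition to Assumption A whenever the edge rule is used.

**Lemma 3.3.** *Consider a correct admissible model with $\operatorname{dist}(x,X)\le h/2$. Then the step point $y$ exists. If $\operatorname{dist}(x,X)\le h^2$ and $g=\nabla f(x)$, then*

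$$g^T(z-x)\ge\Lambda\,g^T(y-x)-\tau\qquad\text{for all } z\in X\cap B(x,h/2). \tag{3.3}$$

**Proof.** *(I) The exact rule.* By Lemma 3.2(a), $M$ contains $X\cap B(x,h/2)$, which is nonempty. It also contains $x$ when $\operatorname{dist}(x,X)\le h^2$. Then $g^T(y-x)\le\min\{0,g^T(z-x)\}$, which implies (3.3).

*(II) The edge rule.* By Assumption B and the argument used for M2, pooling leaves one function $\ell_k$ for each $k\in S=\bigcup_iS_i$. Write $\hat F_k$ for the normalized factor that it approximates. The matrix $W$ has full row rank, and $\|W^+\|\le2K^2$. So all candidates lie within $O(h)$ of $x$, and hence in $D$.

We use the following criterion:

> (∗) Let $z\in X\cap D$ and $y'\in D$. Suppose that for each $k\in S$, either $\ell_k(y')=O(t^2)$ or $\ell_k(y')\hat F_k(z)>0$. Then $y'\in M$.

To prove it, let $R=\{k:F_k(y')F_k(z)\le0\}$. By (3.2), $R\subseteq S$. In either alternative of (∗), Lemma 3.1(b) gives $F_k(y')=O(t^2)$ for $k\in R$.

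Put $F=(F_1,\dots,F_q)$. Let $\xi_k=-F_k(y')$ for $k\in R$, and $\xi_k=0$ otherwise. Follow $\dot\gamma=F'(\gamma)^+\xi$ from $y'$ for unit time. This path has length at most $K\|\xi\|=O(t^2)$. At its end, the factors in $R$ vanish and the others are unchanged. There each $c_i$ is zero or has the sign of $c_i(z)$, so the end point is feasible. Lemma 3.2(a) proves (∗).

Now let $z\in X\cap B(x,h/2)$. For $l\notin Z$ we have $|b_l|>h$ and $|\ell_l(z)-b_l|\le h/2$. Since $O(t^2)<h/2$, it follows that $b_l\hat F_l(z)>0$. By (∗), $y(b^\circ)\in M$, so the step point exists. For the same reason,

$$y(b^\circ+she_k)\in M\quad\text{if } k\in Z,\ s=\pm1\ \text{ and }\ s\hat F_k(z)>0. \tag{3.4}$$

Assume next that $\operatorname{dist}(x,X)\le h^2$, and let $x'$ be a nearest feasible point. Then $b_k-\hat F_k(x')=O(t^2)$. At each candidate in (2.2), every $\ell_k$ equals $b_k$ times a number in $[0,2]$. So (∗), applied with $x'$, puts all these candidates in $M$.

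Let $\delta=-g^T(y-x)\ge0$ and $\mu=(W^+)^Tg$. Then $\|\mu\|=O(1)$, $g=g_T+W^T\mu$ and $g^T(y(w)-x)=\mu^T(w-b)$. Comparing $y$ with the candidates (2.2) gives

$$h\|g_T\|\le\delta,\qquad|\mu_k|\min\{h,|b_k|\}\le\delta\quad(k\in S). \tag{3.5}$$

Write

$$g^T(z-x)=g_T^T(z-x)+\sum_{k\notin Z}\mu_k(\ell_k(z)-b_k)-\sum_{k\in Z}\mu_kb_k+\sum_{k\in Z}\mu_k\ell_k(z).$$

By (3.5), the first three terms are at least $-O(\delta)$. Consider a term of the last sum.

If $\ell_k(z)\hat F_k(z)\le0$, then $\ell_k(z)=O(t^2)$, and the term is $O(t^2)$. Otherwise let $s$ be the sign of $\ell_k(z)$. By (3.4) and (3.5),

$$s\mu_kh\ge-\delta+\sum_{l\in Z}\mu_lb_l\ge-(n+1)\delta.$$

Since $|\ell_k(z)|\le3h/2$, the term is at least $-2(n+1)\delta$. Altogether, $g^T(z-x)\ge-O(\delta)-O(t^2)\ge-\Lambda\delta-\tau$. □

**Lemma 3.4.** *Let Assumption A hold, let $\Lambda\ge\bar\Lambda$, and suppose that every admissible model built by the procedures is correct.*

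*(a) If $\|y-\bar x\|\le1/(3K)$ and $\operatorname{dist}(y,X)\le r\le\Lambda^{-10}$, then* Restore$(y,r,\eta)$ *returns a point within $O(\Lambda r)$ of $y$ and within $\eta$ of $X$.*

*(b) Let $\|x-\bar x\|\le1/(4K)$, $h\le\Lambda^{-10}$ and $\operatorname{dist}(x,X)\le h^2$. Then either* Trial$(x,h,\eta)$ *returns a point $x^+$ with*

$$\|x^+-x\|=O(\Lambda h),\qquad\operatorname{dist}(x^+,X)\le\eta,\qquad f(x^+)\le f(x)-\Lambda^{11}h^2, \tag{3.6}$$

*or it returns nothing and*

$$f(z)\ge f(x)-3\Lambda^{12}h^2\qquad\text{for all } z\in X\cap B(x,h/2). \tag{3.7}$$

**Proof.** (a) The first model is admissible, and its step point exists by Lemma 3.3. That point is within $O(\Lambda r)$ of $y$. By Lemma 3.2(b), its distance from $X$ is $O(\Lambda^8r^2)\le r/2$. The displacements decrease geometrically, so the centers stay in $B(\bar x,1/(2K))$ and the argument repeats.

(b) The step point satisfies $\|y-x\|=O(\Lambda h)$ and $\operatorname{dist}(y,X)=O(\Lambda^8h^2)\le\Lambda^9h^2$. If (2.4) holds, part (a) applies with $r=\Lambda^9h^2$ and gives $\|x^+-y\|=O(\Lambda^{10}h^2)$. By A1,

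$$f(x^+)\le f(x)-2\Lambda^{11}h^2+O(\Lambda^2h^2)+O(\Lambda^{10}h^2),$$

and (3.6) follows. If (2.4) fails, then (3.3) gives $g^T(z-x)\ge-2\Lambda^{12}h^2-\Lambda^8h^2$. With A1, this yields (3.7). □

## 4. Global convergence

**Definition 4.1.** A point $x^*\in X$ is *B-stationary* if $\nabla f(x^*)^Td\ge0$ for every $d$ in the Bouligand tangent cone of $X$ at $x^*$. It is *proximally stationary* if, for some $C$, we have $f(z)\ge f(x^*)-C\|z-x^*\|^2$ for all feasible $z$ near $x^*$.

Proximal stationarity implies B-stationarity. B-stationarity implies the KKT conditions wherever Guignard's constraint qualification holds, and in particular under MFCQ.

**Theorem 4.2.** *Suppose that the iterates of FLBO lie in a bounded set. Then almost surely one of the following holds.*

*(a) The algorithm stops or remains forever in Step 1. The last point, or every limit point, is an infeasible stationary point of $\varphi$.*

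*(b) Infinitely many major iterates $x^j$ are generated, and all their limit points are feasible. Every limit point at which Assumption A holds for some $K$ (with Assumption B, for the edge rule) is proximally stationary, and hence B-stationary.*

**Proof.** Each trial is finite. Each acceptance in Step 2 decreases $f$ by at least $4^{-j}$, so Step 2 ends.

Suppose that Step 1 does not end. Every limit point of steepest descent with Armijo backtracking on a $C^1$ function is stationary [5, Proposition 1.2.1]. These limit points satisfy $v\ge2^{-j}$, so (a) holds. If the algorithm stops in Step 1, (a) is immediate. Otherwise there are infinitely many $x^j$, and $v(x^j)\le2^{-j}$.

Cover the points at which the assumptions hold by countably many open balls of center $\bar x$ and radius $1/(4K)$, where the assumptions hold at $\bar x$ with constant $K$. For one such ball, the $l$-th model is admissible and incorrect with probability at most $\omega/(2l^2)$. By the Borel–Cantelli lemma, almost surely this happens only finitely often for each ball of the cover.

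Let a subsequence of $x^j$ converge to a point $x^*$ in one of these balls. Fix an integer $\Lambda\ge\bar\Lambda$ and a power of two $h\le\Lambda^{-10}$. For large $j$ in the subsequence, this pair is tried at $x^j$, and $\operatorname{dist}(x^j,X)\le h^2$. So Lemma 3.4(b) applies.

Since $v$ is locally Lipschitz, (3.6) with $\eta=4^{-j}$ would imply (2.5) for large $j$. The trial was not accepted, so (3.7) holds at $x^j$. Passing to the limit,

$$f(z)\ge f(x^*)-3\Lambda^{12}h^2\quad\text{for } z\in X,\ \|z-x^*\|<h/2.$$

For a feasible $z\ne x^*$ near $x^*$, choose $h$ with $2\|z-x^*\|<h\le4\|z-x^*\|$. This gives proximal stationarity with $C=48\Lambda^{12}$. □

When a valid $\Lambda$ is known, the search over $\Lambda$ and the test (2.5) are unnecessary. For $0<\epsilon\le\Lambda^{-3}$, put

$$h_0=\epsilon\Lambda^{-7},\qquad H=\{2^lh_0:\ l=0,1,\dots,\ 2^lh_0\le\Lambda^{-10}\}.$$

The *fixed-parameter version* of FLBO starts from $x:=$ Restore$(x_0,\Lambda^{-10},h_0^2)$. It runs Trial$(x,h,h_0^2)$ for $h\in H$ in decreasing order. As soon as a point is returned, that point replaces $x$ and the list is restarted. If no point is returned, it stops.

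We now state the main result. Operations are counted in exact real arithmetic.

**Theorem 4.3.** *Let Assumption A hold with the same $K$ at every feasible point, and let $f\ge f_{\rm low}$ within distance $1/K$ of $X$. Let $\Lambda\ge\bar\Lambda(n,m,K)$ and $\operatorname{dist}(x_0,X)\le\Lambda^{-10}$. Put*

$$T=1+\Lambda^3\big(f(x_0)-f_{\rm low}+1\big)\epsilon^{-2}.$$

*(a) With probability at least $1-\omega$, the fixed-parameter version with the exact rule stops at a point $x$ such that $\operatorname{dist}(x,X)\le\epsilon^2$ and*

$$f(z)\ge f(x)-\Lambda^{13}\|z-x\|^2-\epsilon^2\qquad\text{for all } z\in X\cap B(x,\Lambda^{-11}). \tag{4.1}$$

*It uses at most $T$ evaluations of $\nabla f$, and $O(\Lambda^3T\log^3(T/\omega))$ evaluations of the constraints and their gradients.*

*(b) If Assumption B also holds with constant $K$ at every feasible point, the same is true for the edge rule. The number of arithmetic operations is then $O(\Lambda^3T\log^3(T/\omega))$ as well.*

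**Proof.** For the initial restoration and for each trial, take as $\bar x$ a feasible point nearest to the starting point. As long as all models are correct, the proof of Lemma 3.4 shows that the next model is admissible. So the probability of an incorrect model is at most $\sum_l\omega/(2l^2)<\omega$. Assume that none occurs.

The initial restoration changes $f$ by $O(\Lambda^{-9})\le1$. Every subsequent iterate is within $h_0^2\le\epsilon^2$ of $X$. By (3.6), each returned point decreases $f$ by at least $\Lambda^{11}h_0^2=\epsilon^2/\Lambda^3$. Hence there are at most $T$ iterates, and $\nabla f$ is evaluated once at each.

At the last iterate, (3.7) holds for every $h\in H$. Given $z$ as in (4.1), let $h$ be the smallest element of $H$ with $h\ge2\|z-x\|$. It exists because $\max H>\Lambda^{-10}/2$. Either $h=h_0$ or $h<4\|z-x\|$, so

$$3\Lambda^{12}h^2\le48\Lambda^{12}\|z-x\|^2+3\epsilon^2/\Lambda^2.$$

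This proves (4.1).

Put $L=\log(T/\omega)$. Since $T\ge\epsilon^{-2}\ge\Lambda^6$, each iterate requires $O(L)$ models, and every radius is at least $h_0^2$. Each model therefore has $N=O(\Lambda^3L)$ and $J=O(L)$, and costs $O(NJ)$ evaluations. Multiplying these bounds proves (a).

Under Assumption B the matrix $W$ has at most $n$ rows. The edge rule then needs one pseudoinverse and at most $4n+3$ membership tests, which proves (b). □

The coefficient $\Lambda^{13}$ in (4.1) does not depend on $\epsilon$. Consequently, every limit of points satisfying the conclusion of (a), as $\epsilon\to0$, is feasible and proximally stationary.

## 5. Degenerate problems

We first list problems that satisfy the assumptions. We use two classical error bounds. The distance to the solution set of a consistent affine system is at most a constant times the violation [12]. The same holds near a solution of a smooth system at which MFCQ holds [21].

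**Proposition 5.1.** *Let $f\in C^2$ and $\bar x\in X$. Assumption A holds at $\bar x$ for some $K$ in each of the following cases.*

*(a) The $c_i$ are $C^2$, and MFCQ holds at $\bar x$.*

*(b) Near $\bar x$, (1.2) holds with $u_i\in C^1$, $u_i(\bar x)\ne0$, $F_k\in C^2$ and $F_k(\bar x)=0$. The factors are either all affine and nonconstant, or have linearly independent gradients at $\bar x$. In the latter case Assumption B also holds.*

*(c) The problem has $C^2$ equalities, inequalities and pairs $G_l\ge0$, $H_l\ge0$, $-G_lH_l\ge0$, and satisfies MPCC-MFCQ at $\bar x$. That is, MFCQ holds when the products are dropped and the vanishing $G_l,H_l$ are treated as equalities.*

*If $X$ is compact and one of these cases holds at each of its points, then $K$ can be chosen uniformly.*

**Proof.** Absorb into $u_i$ all functions that do not vanish at $\bar x$, and merge proportional affine factors. Then A1 and A2 follow by continuity, as does Assumption B in the independent case.

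To check A3, take $z$ near $\bar x$ and put $\delta=\max_i\operatorname{dist}(z,X_i)$. Let $L_0$ be a common local Lipschitz constant.

In case (a), every violation is at most $L_0\delta$, and the error bound applies.

In case (b), a constraint violated at $z$ vanishes within distance $\delta$ of $z$. So it has a factor in $R=\{k:|F_k(z)|\le L_0\delta\}$. Consider the system

$$F_k=0\ \ (k\in R),\qquad \operatorname{sign}(F_k(z))\,F_k\ge0\ \ (k\notin R).$$

Its solutions near $\bar x$ are feasible, $\bar x$ is one of them, and $z$ violates it by at most $L_0\delta$. There are finitely many such systems, and each has a local error bound.

In case (c), we have $G_l(z),H_l(z)\ge-L_0\delta$ and $\min\{G_l(z),H_l(z)\}\le L_0\delta$. So $z$ violates one of the branches through $\bar x$ by at most $L_0\delta$. Each such branch satisfies MFCQ, and the error bound applies again.

Finally, if the assumptions hold at $\bar x$ with constant $K$, they hold with constant $2K$ at all feasible points of $B(\bar x,1/(2K))$. Compactness gives a uniform constant. □

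Case (b) includes the following under independence of the active factors: complementarity constraints, vanishing constraints $H\ge0,\ GH\ge0$, switching constraints $GH=0$, products of any number of factors, and arbitrary positive integer powers of all these.

The next example shows that the standard tools do not suffice on this class:

$$\min\ \tfrac12(x_1-1)^2-x_2\quad\text{s.t.}\quad-x_2^6\ge0,\quad-x_1x_2^2\ge0,\quad x_1\ge0,\quad2-x_1\ge0. \tag{5.1}$$

Here $X=[0,2]\times\{0\}$, and Assumptions A and B hold uniformly. The only B-stationary point is $(1,0)$. There is no KKT point, because on $X$ all constraint gradients have zero second component.

**Proposition 5.2.** *The following statements hold for (5.1).*

*(a) Fix a bound on the norms of the positive definite Hessian approximations. For small $r>0$, line search SQP with any step lengths in $(0,1]$ never leaves the open set $U=\{0<4x_1<x_2<r\}$ once it is there. This includes the method LSBO of [10].*

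*(b) Let $p\ge1$, and let $\|\cdot\|_*$ be any $\ell_q$ norm, $1\le q\le\infty$. For all large $\sigma$, the function $P_\sigma=f+\sigma\|[c]^-\|_*^p$ has a local minimizer $x_\sigma$, and these can be chosen so that $x_\sigma\to(0,0)$ as $\sigma\to\infty$.*

**Proof.** (a) At $x\in U$, the direction $d=(-2x_1/3,-x_2/6)$ satisfies the first two linearized constraints with equality, and the others strictly. The first two gradients are positive multiples of $(0,-1)$ and $(-1,-2x_1/x_2)$, where $2x_1/x_2<1/2$.

For a Hessian approximation $B$, the vector $\nabla f(x)+Bd$ tends to $(-1,-1)$ as $r\to0$. For small $r$ it is therefore a positive combination of these two gradients. So $d$ solves the quadratic subproblem, and $x+\alpha d\in U$ for all $\alpha\in(0,1]$.

If $r$ is below the minimal trust region radius of LSBO, its Steps 2–4 enforce the linearized constraints. They then produce this same direction.

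(b) Define $a>0$ by $\sigma a^{6p}=4a$, so that $a\to0$ as $\sigma\to\infty$. On the box $|x_1|\le a^2$, $|x_2|\le a$, we have $f\ge\frac12-a^2-x_2$. At an interior point,

$$P_\sigma(0,a/4)=\tfrac12-\tfrac a4+4a\cdot4^{-6p}\le\tfrac12-\tfrac a5.$$

Let $a$ be small. At a boundary point with $x_2\le a/8$, we have $P_\sigma\ge\frac12-a^2-\frac a8>\frac12-\frac a5$. At any other boundary point, either $x_2=a$, or $|x_1|=a^2$ and $x_2>a/8$. Some constraint is then violated by at least $\min\{a^6,a^4/64\}=a^6$, so $P_\sigma\ge\frac12-a^2+3a$. Hence the minimum over the box is attained in its interior. □

The points in (b) are exact local minimizers. Curvature steps and more accurate local solutions of the penalized problems therefore cannot exclude them.

Finally, the familiar combinatorial difficulty of B-stationarity persists under Assumption A. Some further hypothesis, such as Assumption B, is thus needed for polynomial arithmetic unless NP-hard problems are tractable.

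**Proposition 5.3.** *Computing a point that satisfies the conclusion of Theorem 4.3(a) is NP-hard, even if a feasible start is given, all factors are affine, and $K$, $\Lambda$ and $1/\epsilon$ are polynomial in the size of the problem.*

**Proof.** Take an instance of positive one-in-three satisfiability with $d$ variables, an NP-complete problem [11]. Minimize $-s$ over $(w,s)\in\mathbb R^{d+1}$ subject to

$$0\le s\le1,\qquad(w_l-s)(w_l+s)=0\ \ (l\le d),\qquad w_a+w_b+w_c+s=0\ \text{ for each clause }\{a,b,c\}.$$

The feasible set consists of the origin and one segment $\{s(\chi,1):0\le s\le1\}$ for each satisfying sign vector $\chi$. Conditions A1 and A2 hold with an absolute constant.

Suppose that a point is within $\delta$ of every $X_i$. Then $\big||w_l|-|s|\big|\le\sqrt2\delta$, $-\delta\le s\le1+\delta$, and every clause residual is at most $2\delta$. If $s\le10\delta$, the point is within a constant times $\sqrt d\,\delta$ of the origin. Otherwise the signs of $w$ satisfy every clause, and the point is within a constant times $\sqrt d\,\delta$ of the corresponding segment. So A3 holds with $K$ of order $\sqrt d$.

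Take $\epsilon=\Lambda^{-8}$, with $\Lambda\ge\max\{\bar\Lambda,8(d+1)\}$. If the instance is unsatisfiable, the output has $s\le\epsilon^2$.

Suppose that it is satisfiable and the output $x$ has $s\le1/2$. Move a nearest feasible point along a segment so that $s$ increases by $\theta=\Lambda^{-14}$. The resulting feasible point $z$ satisfies

$$f(z)\le f(x)-\theta+\epsilon^2,\qquad\|z-x\|^2\le2(d+1)\theta^2+2\epsilon^4.$$

These inequalities contradict (4.1). So the test $s>1/2$ decides the instance. □

## 6. Conclusion

We have shown that constraints with a hidden product structure can be handled without multipliers and without being told the factors. Under pairwise transversality and linear regularity, sampled gradients give a model of the feasible set that is accurate to second order. A bi-object strategy then leads to B-stationary points. With a known uniform bound and a nearly feasible start, the number of evaluations is polynomial, and so is the arithmetic when the factors are independent.

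The results are theoretical. They assume exact evaluations, the powers of $\Lambda$ have not been optimized, and no numerical experiments are reported. The assumptions generally exclude aggregated constraints such as $G^TH\le0$, as well as cusps at which linear regularity fails. Extending the model to these cases remains open.

## References

[1] R. Andreani, J.M. Martínez, A. Ramos, P.J.S. Silva, A cone-continuity constraint qualification and algorithmic consequences, SIAM J. Optim. 26 (2016) 96–110.

[2] R. Andreani, L.D. Secchin, P.J.S. Silva, Convergence properties of a second order augmented Lagrangian method for mathematical programs with complementarity constraints, SIAM J. Optim. 28 (2018) 2574–2600.

[3] M. Anitescu, P. Tseng, S.J. Wright, Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties, Math. Program. 110 (2007) 337–371.

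[4] H.H. Bauschke, J.M. Borwein, On projection algorithms for solving convex feasibility problems, SIAM Rev. 38 (1996) 367–426.

[5] D.P. Bertsekas, Nonlinear Programming, second ed., Athena Scientific, 1999.

[6] E.G. Birgin, J.M. Martínez, Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity, arXiv:2611.08404, 2026.

[7] J.V. Burke, A.S. Lewis, M.L. Overton, A robust gradient sampling algorithm for nonsmooth, nonconvex optimization, SIAM J. Optim. 15 (2005) 751–779.

[8] R.H. Byrd, G. Lopez-Calva, J. Nocedal, A line search exact penalty method using steering rules, Math. Program. 133 (2012) 39–73.

[9] N. Carlini, M. Jagielski, I. Mironov, Cryptanalytic extraction of neural network models, in: Advances in Cryptology – CRYPTO 2020, Springer, 2020.

[10] Z. Chen, Y.-H. Dai, A line search exact penalty method with bi-object strategy for nonlinear constrained optimization, J. Comput. Appl. Math. 300 (2016) 245–258.

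[11] M.R. Garey, D.S. Johnson, Computers and Intractability, Freeman, 1979.

[12] A.J. Hoffman, On approximate solutions of systems of linear inequalities, J. Res. Natl. Bur. Stand. 49 (1952) 263–265.

[13] A.F. Izmailov, M.V. Solodov, E.I. Uskov, Global convergence of augmented Lagrangian methods applied to optimization problems with degenerate constraints, including problems with complementarity constraints, SIAM J. Optim. 22 (2012) 1579–1606.

[14] E. Kaltofen, B.M. Trager, Computing with polynomials given by black boxes for their evaluations, J. Symbolic Comput. 9 (1990) 301–320.

[15] E. Levin, J. Kileel, N. Boumal, Finding stationary points on bounded-rank matrices: a geometric hurdle and a smooth remedy, Math. Program. 199 (2023) 831–864.

[16] R.M. Lewis, V. Torczon, Pattern search methods for linearly constrained minimization, SIAM J. Optim. 10 (2000) 917–941.

[17] S. Leyffer, T.S. Munson, A globally convergent filter method for MPECs, Preprint ANL/MCS-P1457-0907, Argonne National Laboratory, 2007.

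[18] J.M. Martínez, E.A. Pilotta, Inexact-restoration algorithm for constrained optimization, J. Optim. Theory Appl. 104 (2000) 135–163.

[19] A. Nurkanović, S. Leyffer, A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints, arXiv:2501.13835.

[20] G. Olikier, I. Waldspurger, Projected gradient descent accumulates at Bouligand stationary points, SIAM J. Optim. 35 (2025).

[21] S.M. Robinson, Stability theory for systems of inequalities, Part II: differentiable nonlinear systems, SIAM J. Numer. Anal. 13 (1976) 497–513.

[22] R. Vidal, Y. Ma, S. Sastry, Generalized principal component analysis (GPCA), IEEE Trans. Pattern Anal. Mach. Intell. 27 (2005) 1945–1959.
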